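\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Matching with Latent Factors:\\ Optimal Regret under Quotas, and the Failure of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner repeatedly assigns $n$ participants to $m$ locations, subject to quotas and forbidden pairs, and observes the outcomes of the matches she makes. Expected outcomes form an unknown matrix of rank at most $r$. We construct a policy with regret $\widetilde O(r^{7/2}\sqrt{n(n+m)T})$ over $T$ periods, for every system of quotas and every such matrix. In one-to-one matching at fixed rank, regret per participant is therefore of order $\sqrt T$, which is optimal, and the size of the market enters only through logarithms. Thompson sampling with the correct prior can be worse by a factor $n^{1/2-o(1)}$, even with a single latent factor. Under general combinatorial constraints, no policy achieves the rate that is achievable under quotas.
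\end{abstract}

\section{Introduction}

An agency that places refugees in communities, or a firm that assigns workers to tasks, finds out which matches work by making them. Kasy and Teytelboym (2020) model this problem as a combinatorial semi-bandit and propose to solve it by Thompson sampling. For every prior, they bound its expected regret over $T$ periods by
\begin{equation}\label{eq:KT}
\sqrt{\tfrac12 JTM\,[\log(J/M)+1]},
\end{equation}
where $J$ matches are possible and $M$ are made in each period.

This bound avoids any exponential dependence on the size of the market, but a polynomial dependence remains. With $n$ participants and $n$ positions, $J=n^2$ and $M=n$. The bound per participant is then of order $\sqrt{nT\log n}$. It says nothing until there has been time to try every participant in every position.

That much time is needed if the $n^2$ expected outcomes are unrelated. The reason to allow dependent priors in matching, however, is that outcomes are related, since they are driven by a few characteristics of the two sides. Suppose that these characteristics are unobserved. Can regret per participant be made essentially independent of the size of the market, in spite of the capacity constraints? And does Thompson sampling achieve this when it is given the correct prior?

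Our main result answers the first question positively. If expected outcomes form a matrix of rank at most $r$, there is a policy with regret $\widetilde O(r^{7/2}\sqrt{n(n+m)T})$ for $n$ participants and $m$ locations. The guarantee holds in finite samples, for every bounded matrix of that rank, and for all lower quotas, upper quotas and forbidden pairs. It needs no incoherence condition and no lower bound on the strength of the factors. The result is statistical: the policy is not computationally efficient.

The answer to the second question is negative. For a suitable prior with one latent factor, Thompson sampling nearly attains \eqref{eq:KT}, as if the matrix had no structure. We also show that the form of the constraints matters. If pairs of matches may be declared incompatible, then every policy has regret per participant that grows polynomially in $n$.

Capacities create two difficulties that are absent from recommendation problems. First, if the planner discovers that her model is wrong about a location, she cannot try that location with everybody. In one-to-one matching this would take $n$ periods. Second, each exploratory match displaces other participants, whose reassignment may cost much more than the match itself. The earlier guarantees that we know for low-rank matching with capacities either have the order of \eqref{eq:KT} in $n$ (Erginbas et al., 2022) or rely on a separate exploration phase (Tang et al., 2026).

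Section~\ref{sec:setup} sets out the model. Section~\ref{sec:main} states the guarantee, explains its proof, and compares it with earlier work. Section~\ref{sec:limits} contains the two negative results, and Section~\ref{sec:impl} discusses implementation. Appendix~\ref{sec:tools} collects standard tools, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Setup}\label{sec:setup}

\paragraph{Feasible options and actions}
There are participants $i=1,\dots,n$ and locations $j=1,\dots,m$. The \emph{options} are the pairs $(i,j)$ in a known set $\cJ$; other pairs are forbidden. Location $j$ has integer quotas $\underline q_j\le\overline q_j$. The set of feasible actions, assumed nonempty, is
\begin{equation}\label{eq:A}
\cA=\Big\{a\in\{0,1\}^{\cJ}:\ \sum_j a_{ij}=1\ \text{for all } i,\quad
\underline q_j\le\sum_i a_{ij}\le\overline q_j\ \text{for all } j\Big\}.
\end{equation}
\emph{One-to-one matching} is the case in which $m=n$, all quotas equal one, and no pair is forbidden.

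\paragraph{Timing, potential outcomes, and observability}
In period $t=1,\dots,T$, option $(i,j)$ has a potential outcome $Y_{ijt}\in[0,1]$, drawn from a fixed distribution with mean $\Theta_{ij}$. Given these distributions, outcomes are independent across options and periods. The planner chooses $A_t\in\cA$, using past observations and possibly randomization. She then observes the outcomes of the options in $A_t$. She knows $T$ and a number $r\geq1$ such that
\[
\Theta\in[0,1]^{n\times m},\qquad \operatorname{rank}\Theta\le r.
\]
Thus $\Theta_{ij}=\ip{u_i}{v_j}$ for vectors $u_i,v_j\in\mathbb R^r$, all of which are unknown.

\paragraph{Objective and policy}
Let $R(a)=\ip a\Theta$, and let $A^*$ maximize $R$ over $\cA$. The regret of a policy is
\[
\Reg_T(\Theta)=\Exp\Big[\sum_{t=1}^T\big(R(A^*)-R(A_t)\big)\,\Big|\,\Theta\Big].
\]
Its Bayesian regret is the average of this quantity under a prior. \emph{Thompson sampling} draws a matrix from the posterior in each period and plays the optimal action for that draw.

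\subsection{Examples}

\begin{ex}[Placement with caseload quotas]
In each period one case of each of $n$ profiles must be placed. Each community accepts a bounded number of cases, and it can accept only those for which it has suitable services. Suppose that the probability of employment is the sum of a profile effect, a community effect, and $k$ products of unobserved profile and community traits. The rank is then at most $k+2$.
\end{ex}

\begin{ex}[Assortative matching]
Workers are assigned one-to-one to tasks, with success probabilities $\Theta_{ij}=\frac12+u_iv_j$. As in Becker (1973), it is optimal to sort both sides and match them in order. Here neither ordering is known. Theorem~\ref{th:TS} concerns this example.
\end{ex}

\section{Performance guarantee}\label{sec:main}

\begin{theo}\label{th:main}
There is an absolute constant $C$ with the following property. For every feasible set of the form \eqref{eq:A} and all $r$ and $T$, there is a policy such that, for every $\Theta$ of rank at most $r$,
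\[
\Reg_T(\Theta)\le C\,r^{7/2}\,\log^{13}(2nmT)\,\sqrt{n(n+m)T}.
\]
Conversely, in one-to-one matching with even $n\ge4$, every policy has $\Reg_T(\Theta)\ge n\sqrt T/64$ for some $\Theta$ of rank at most two.
\end{theo}

\paragraph{Discussion of Theorem~\ref{th:main}}
For fixed $r\ge2$, the theorem determines the minimax regret of one-to-one matching up to logarithms. It is $n\sqrt T$, a factor $\sqrt n$ below \eqref{eq:KT}. Average regret per match becomes small after a number of periods that is polylogarithmic in $n$. In a large market, almost all pairs are still untried at that point.

The lower bound holds even if the factors of all locations are revealed. Its order is that of $n$ separate two-armed bandits. Up to factors polynomial in $r$ and $\log(nT)$, then, the planner pays nothing for the capacity constraints, and nothing for having to learn both sides of the market at once.

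\paragraph{Intuition for the proof of Theorem~\ref{th:main}}
To obtain regret of order $\sqrt T$, the planner must experiment with allocations that are already nearly optimal. The matches available for this purpose form a bipartite graph $G$, which can be arbitrary. She can measure only a few edges of $G$ at each vertex. A low-rank fit to these measurements is accurate on most edges. But a matching is a small part of $G$, and all of its edges could be among the exceptions.

Lemma~\ref{lem:core} overcomes this problem without locating the exceptions. It finds a \emph{container}: a set of at most a quarter of the edges that includes all badly predicted edges, except those of a few participants. Repeating this inside the container finishes the task in logarithmically many steps.

To see why containers exist, suppose that the prediction error is the indicator of a rectangle $S\times S'$. If few edges of $G$ are in error, then most neighbors of a location in $S'$ lie outside $S$. A few such locations therefore rule out many participants. The container has a short description, and so it can be learned from a sample of errors. That sample may, however, be swamped by a few participants with many errors each. We screen these out by matching the sampled participants with locations drawn from another sample of errors. As errors become rarer, both samples shrink in proportion, so the screening stays within capacity.

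Lemma~\ref{lem:read} deals with displacement. We decompose $G$ into expanders whose edges have similar reduced costs. Within an expander, any set of exploratory matches with small degrees can be offset by a flow that restores every caseload. This changes the cost of the allocation by at most a constant factor. Lemma~\ref{lem:phase} combines the two lemmas over all sizes of error.

\paragraph{Relationship to the literature}
Two papers study low-rank rewards under matching constraints. Erginbas et al.\ (2022) obtain regret $\widetilde O(\sqrt{nm(n+m)rT})$ with an optimistic policy. For $m=n$ this is $n^{3/2}\sqrt{rT}$. Tang et al.\ (2026) develop matrix completion from observed matchings and use it in an exploration phase. Their estimation errors decay as the inverse square root of the length of that phase, which leads to regret of order $T^{2/3}$. Theorem~\ref{th:main} attains the optimal powers of $n$ and $T$ together.

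Without quotas and forbidden pairs, our model is that of Jain and Pal (2023). Under incoherence conditions they obtain the rate $T^{2/3}$ for general rank and $\sqrt T$ for rank one. Jedra et al.\ (2024) obtain $(n+m)^{3/4}\sqrt N$ for $N$ individual arrivals, for incoherent and well-conditioned matrices. Neither paper has capacity constraints.

The proof uses several known ideas. Containers with short descriptions originate with Kleitman and Winston (1982); see also Balogh et al.\ (2015) and Saxton and Thomason (2015). We use the barycentric spanners of Awerbuch and Kleinberg (2004), a sampling argument in the style of Clarkson (1995), and filtering of samples as in Schapire (1990). Expander decompositions are standard (Kannan et al., 2004). What we add is a way to learn containers for a low-rank residual with few measurements at every vertex, and to make those measurements inside nearly optimal matchings.

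\section{Limits of Thompson sampling and of general constraints}\label{sec:limits}

\begin{theo}\label{th:TS}
Fix $\eta>0$ and let $n$ be sufficiently large. Consider one-to-one matching with Bernoulli outcomes. For every $T$ there is a finitely supported prior on matrices $\Theta_{ij}=\frac12+u_iv_j$, each with a unique optimal matching, under which Thompson sampling has Bayesian regret at least
\[
n^{1-\eta}\min\{T,\sqrt{nT}\}.
\]
\end{theo}

\paragraph{Discussion of Theorem~\ref{th:TS}}
By \eqref{eq:KT} and the trivial bound $nT$, the exponent cannot be improved. At $T=n$, Thompson sampling loses $n^{2-\eta}$. The policy of Theorem~\ref{th:main}, which does not know the prior, loses $\widetilde O(n^{3/2})$.

Under our prior, a hidden group of participants does well at a hidden group of locations. The candidate optimal matchings are \emph{induced} matchings of a common graph. As a result, a wrong candidate rarely pairs a member of the first group with a member of the second. Thompson sampling plays only candidates, and it spreads its observations so thinly that the posterior barely moves. The prior is constructed for this purpose and is strongly dependent across participants. The theorem makes no claim about priors with independent factors.

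Russo and Van Roy (2018) give other examples in which Thompson sampling neglects informative actions. Zhang and Combes (2021) show that it can fail in semi-bandits at a fixed parameter. Our construction iterates a version of the graphs of Ruzsa and Szemer\'edi (1978), built from spheres as in Behrend (1946) and Alon et al.\ (2012).

The same graphs show that Theorem~\ref{th:main} does not extend to the arbitrary feasible sets allowed in \eqref{eq:KT}.

\begin{theo}\label{th:general}
Fix $\eta>0$ and let $n$ be sufficiently large. There is a set of one-to-one matchings, defined by forbidding some matches and declaring some pairs of matches incompatible, with the following property. For every $T\ge n$ and every policy, some matrix $\Theta_{ij}=\frac12+u_iv_j$ has
\[
\Reg_T(\Theta)\ge n^{5/4-\eta}\sqrt T.
\]
\end{theo}

\section{Implementation}\label{sec:impl}

The policy of Theorem~\ref{th:main} runs in phases, each of which halves the tolerated loss. Within a phase it measures batches of edges, repeating each edge until its mean is known to a set precision. Scheduling a batch is a transportation problem.

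The policy also fits a low-rank matrix and selects containers by exhaustive search, which takes exponential time. We have not optimized the powers of $r$ and of the logarithm. Whether the rate can be attained in polynomial time is left open. So is the extension to knapsack constraints, which arise when families differ in size.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Alon, N., Moitra, A., and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. \emph{STOC}.
\item Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. \emph{STOC}.
\item Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28.
\item Becker, G. (1973). A theory of marriage: Part I. \emph{J. Political Economy}, 81.
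\item Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{PNAS}, 32.
\item Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42.
\item Erginbas, Y. E., Phade, S., and Ramchandran, K. (2022). Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143.
\item Gale, D. (1957). A theorem on flows in networks. \emph{Pacific J. Math.}, 7.
\item Jain, P. and Pal, S. (2023). Online low rank matrix completion. \emph{ICLR}. arXiv:2209.03997.
\item Jedra, Y., R\'eveillard, W., Stojanovic, S., and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. \emph{ICML}. arXiv:2402.15739.
\item Kannan, R., Vempala, S., and Vetta, A. (2004). On clusterings: Good, bad and spectral. \emph{J. ACM}, 51.
\item Kasy, M. and Teytelboym, A. (2020). Adaptive combinatorial allocation. arXiv preprint.
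\item Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41.
\item Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. \emph{Operations Research}, 66.
\item Ruzsa, I. and Szemer\'edi, E. (1978). Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18.
\item Saxton, D. and Thomason, A. (2015). Hypergraph containers. \emph{Invent. Math.}, 201.
\item Schapire, R. (1990). The strength of weak learnability. \emph{Machine Learning}, 5.
\item Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\item Tang, Z., Chen, W., and Xu, K. (2026). Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982.
\item Zhang, R. and Combes, R. (2021). On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502.
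\end{list}}

\appendix
\numberwithin{equation}{section}

\section{A brief review of standard tools}\label{sec:tools}

For a set $S$ of vertices in a graph, $\partial S$ is the set of edges with exactly one end in $S$, and $\vol S$ is the sum of the degrees in $S$.

\begin{itemize}
\item \textbf{Chernoff bounds.} If $X$ is a sum of independent indicators with mean $\mu$, then for $\lambda>0$,
\begin{equation}\label{eq:ch}
\Prob(X\ge2\mu+\lambda)\le e^{-\lambda},\qquad \Prob(X\le\mu/2-\lambda)\le e^{-\lambda}.
\end{equation}
The first bound also holds for adapted indicators whose conditional means sum to at most $\mu$.

\item \textbf{Azuma's inequality.} Let $\xi_s$ be conditionally fair signs, and let $c_s$ be predictable with $\sum c_s^2\le v$. The probability that some partial sum of $\sum c_s\xi_s$ has absolute value at least $\kappa$ is at most $2e^{-\kappa^2/(2v)}$.

\item \textbf{Spanners.} A finite set $S$ in a space of dimension $k$ has a subset of at most $k$ vectors such that each member of $S$ is a combination of them with coefficients in $[-1,1]$. We call this subset a spanner. To find one, take a basis of the span of $S$, chosen from $S$, with the largest absolute determinant, and apply Cramer's rule.

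\item \textbf{Flows} (Gale, 1957). Let numbers $b_w$ on the vertices of a graph sum to zero. Suppose that $\sum_{w\in S}b_w\le\tau|\partial S|$ for every $S$. Then there is a flow with net outflow $b_w$ at each $w$ that carries at most $\tau$ on each edge, in either direction.

\item \textbf{Integrality} (Schrijver, 1986, Chapter 19). Let $\cX$ be the polytope obtained from \eqref{eq:A} by allowing nonnegative real entries. Its constraints are totally unimodular. For a positive integer $t$, the polytope $t\cX$ therefore has integer vertices, also after integer lower bounds are imposed on its entries. Every integer point of $t\cX$ is a sum of $t$ members of $\cA$.

\item \textbf{Expander decomposition.} A graph is a $\phi$-expander if $|\partial S|\ge\phi\vol S$ whenever $S$ has at most half of the total volume. From a graph with at most $g\ge1$ edges, one can delete at most $2\phi g\log_2(2g)$ edges so that each remaining component is a $\phi$-expander. Indeed, while some component has a violating set $S$, delete $\partial S$ and charge $\phi$ to each edge-end in $S$. The volume of the component of an edge-end at least halves each time that end is charged.
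\end{itemize}

\section{Proofs}\label{sec:proofs}

We call participants \emph{rows}, locations \emph{columns}, and options \emph{edges}. For the upper bound we may assume $r\le n\le m$, since the rank is at most $n$ and we can add columns with no options and zero quotas. We use the following notation.
\begin{align*}
L&=C_0\log(2nmT) &&\text{$C_0$ a sufficiently large absolute constant}\\
x(G)&=\textstyle\sum_{e\in G}x_e &&\text{mass of $x\in\cX$ on an edge set}\\
\Delta(x)&=\textstyle\max_{x'\in\cX}\ip{x'-x}{\Theta} &&\text{true loss}\\
\hat\Delta(x)&=\textstyle\max_{x'\in\cX}\ip{x'-x}{\hat\Theta} &&\text{loss under an estimate $\hat\Theta$}\\
\cP&=\{x\in\cX:\hat\Delta(x)\le\gamma n\} &&\text{allocations within tolerance $\gamma$}
\end{align*}
A \emph{$\pi$-sample} of a set retains each element independently with probability $\pi$. Constants in $O(\cdot)$ are absolute. Three lemmas lead to Theorem~\ref{th:main}, and a fourth is used for Theorems~\ref{th:TS} and~\ref{th:general}.

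\begin{lem}[Learning a container with few readings at each vertex]\label{lem:core}
Let $\rho,\delta\in(0,1]$ and $\varepsilon>0$. Put $g=\rho nm$, and suppose that
\[
\pi:=\frac{r^3L^{10}}{\delta\rho n}<1.
\]
Let $G$ be a known bipartite graph with at most $g$ edges. It has at most $3n$ rows, each of degree at most $\rho m$, and at most $3m$ columns, each of degree at most $\rho n$. Let $\Lambda\subset\mathbb R^r$ be a known set with $\log|\Lambda|\le rL$. Let $(y_e)_{e\in G}$ be a fixed table with $|y_{ij}-\ip{u_i}{v_j}|\le\varepsilon$ for some unknown $u_i,v_j\in\Lambda$.

There is a randomized procedure that reads entries of $y$ in $O(L^2)$ batches and returns a table $\hat y$ and a set $C\subseteq G$. With probability at least $1-e^{-L/2}$:
\begin{enumerate}
\item[(i)] each batch has at most $3\pi\rho m$ entries in any row and at most $3\pi\rho n$ in any column;
\item[(ii)] $|C|\le g/4$;
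\item[(iii)] the edges $e\notin C$ with $|y_e-\hat y_e|>9r^2\varepsilon$ lie in at most $\delta n$ rows.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
All samples use fresh randomness, and adjacency always refers to $G$. We apply \eqref{eq:ch} with $\lambda=L$ unless stated otherwise. There are $O(L^2nm)$ exceptional events below, each of probability at most $2e^{-L}$. Their total probability is at most $e^{-L/2}$, and we argue outside them. Note that $\pi<1$ implies $\delta n>L^{10}$. Initially $C$ is empty.

\medskip\noindent\textbf{Step 1: Fit.}
Read a $\pi$-sample of $G$. Choose $\hat u_i,\hat v_j\in\Lambda$ so that $\hat y_{ij}=\ip{\hat u_i}{\hat v_j}$ is within $\varepsilon$ of every entry read. The true vectors show that this is possible. Call an edge \emph{flawed} if $|y_e-\hat y_e|>\varepsilon$.

There are at most $e^{6mrL}$ candidate fits. One with more than $7mrL/\pi$ flawed edges survives the sample with probability at most $e^{-7mrL}$. Hence the chosen fit has at most $7mrL/\pi$ flawed edges.

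\medskip\noindent\textbf{Step 2: Remove columns with many flaws.}
Read another $\pi$-sample. If a column has more than $rL^2$ flawed edges in it, put all edges of that column in $C$. Each such column has at least $rL^2/(3\pi)$ flawed edges. So there are at most $21m/L$ such columns, and they contribute at most $21g/L$ edges. For every other column $j$,
\begin{equation}\label{eq:clean}
\#\{\text{flawed edges at } j\}\le 3rL^2/\pi.
\end{equation}

\medskip\noindent\textbf{Step 3: Halve the remaining errors repeatedly.}
We run one round for each of $d=g,g/2,g/4,\dots$, as long as $d>\delta n/2$. There are at most $L$ rounds, and in each of them
\begin{equation}\label{eq:large}
\pi\rho d>r^3L^{10}/2.
\end{equation}
A round enlarges $C$ and defines a test for each row. A row is \emph{marked} if it would fail that test, whether or not the test is carried out. At each moment let
\[
D=\{e\in G\setminus C:\ |y_e-\hat y_e|>9r^2\varepsilon,\ \text{and the row of $e$ has not been marked}\}.
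\]
We show by induction that $|D|\le d$ at the start of round $d$. This is clear for $d=g$.

The procedure does not know $D$, but it can draw a $\pi$-sample of $D$. It reads a $\pi$-sample $Q$ of $G$ and keeps the edges outside $C$ whose error exceeds $9r^2\varepsilon$. It then applies the tests defined so far, in chronological order and with one batch per round, to the rows of the edges still kept. After each batch it drops the edges whose rows fail. Each round draws three such samples, so there are $O(L^2)$ batches in all.

\smallskip\noindent\emph{(a) Remove crowded vertices.}
For a row $i$, let $w(i)$ count the edges of $D$ whose column is adjacent to $i$. For a column $j$, let $w(j)$ count the edges of $D$ whose row is adjacent to $j$. Then
\[
\sum_i w(i)\le\rho nd,\qquad \sum_j w(j)\le\rho md.
\]
Draw a $\pi$-sample of $D$. Call a vertex \emph{crowded} if the corresponding count in the sample exceeds $L^2\pi\rho d$, and put all its edges in $C$.

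Crowded vertices have $w\ge L^2\rho d/3$. Thus at most $3n/L^2$ rows and $3m/L^2$ columns are crowded, and $C$ gains at most $6g/L^2$ edges. Every other vertex has
\begin{equation}\label{eq:crowd}
w\le3L^2\rho d.
\end{equation}
Write $D^\circ$ for the set $D$ after this removal.

\smallskip\noindent\emph{(b) Define the tests.}
Put
\[
\pi'=\frac{\pi}{rL^2},\qquad \sigma=\frac{r^2L^4}{\rho d},\qquad \theta=\frac{\sigma}{\pi'}.
\]
By \eqref{eq:large}, $\theta\le1$ and $\pi'd\ge L$. Thin a $\pi$-sample to obtain a $\pi'$-sample $P$ of $D^\circ$, and call its members \emph{probes}. Then $|P|\le3\pi'd$.

Write $j(f)$ for the column of an edge $f$. For each probe $f$ and each row $i$ adjacent to $j(f)$, \emph{link} $i$ to $f$ independently with probability $\theta$. The test of row $i$ reads $(i,j(f))$ for all probes $f$ linked to $i$. The row fails if any of these edges is flawed.

Given $P$, \eqref{eq:clean} bounds the expected number of links along flawed edges by
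\[
\theta\cdot3\pi'd\cdot\frac{3rL^2}{\pi}=\frac{9r^3L^6}{\pi\rho}=\frac{9\delta n}{L^4}.
\]
The round therefore marks at most $18\delta n/L^4+L\le\delta n/(2L)$ rows. Write $D'$ for the set $D$ after this marking.

\smallskip\noindent\emph{(c) Define the candidate containers.}
For $S\subset\mathbb R^{2r}$, let $\cl(S)$ be the set of combinations of at most $2r$ members of $S$ with coefficients in $[-1,1]$. This includes the zero vector.

A \emph{guess} assigns a vector in $\Lambda\times\Lambda$ to each probe. Given a guess, let $S_i$ be the set of vectors assigned to the probes linked to row $i$. For each column $j$ put
\[
V_j=\Big\{b\in\Lambda\times\Lambda:\ b\notin\cl(S_i)\text{ for at most }\frac{\rho n}{rL^2}\text{ neighbors $i$ of $j$}\Big\},
\]
and fix a spanner $V_j^0$ of $V_j$. The container of the guess is
\[
\{(i,j)\in G:\ V_j^0\not\subseteq\cl(S_i)\}.
\]
It can be computed without reading any entries. Its size is at most $3m\cdot2r\cdot\rho n/(rL^2)=6g/L^2$. The number of guesses is at most $\exp(2rL|P|)\le\exp(6\pi d/L)$.

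\smallskip\noindent\emph{(d) One container includes almost all of $D'$.}
Put $a_i=(u_i,-\hat u_i)$ and $b_j=(v_j,\hat v_j)$, so that
\begin{equation}\label{eq:res}
|y_{ij}-\hat y_{ij}-\ip{a_i}{b_j}|\le\varepsilon.
\end{equation}
Consider the guess $f\mapsto b_{j(f)}$, and let $C^*$ be its container. We claim that $|D'\setminus C^*|\le9d/L$.

Fix a row $i$, and let $I$ be the set of edges of $D^\circ$ whose column is adjacent to $i$. Each member of $I$ becomes a probe linked to $i$ independently with probability $\sigma$. Say that $f\in I$ \emph{escapes} a subset $I_0\subseteq I$ if
\[
b_{j(f)}\notin\cl\{b_{j(f')}:f'\in I_0\}.
\]
There are at most $(g+1)^{2r}\le e^{2rL}$ subsets $I_0$ of size at most $2r$. If more than $3rL/\sigma$ edges escape $I_0$, the probability that none of them is linked to $i$ is at most $e^{-3rL}$. We exclude this event for all such $I_0$.

Now take $I_0$ to be a set of linked probes whose vectors form a spanner of $S_i$. No linked probe escapes it. Hence at most $3rL/\sigma$ edges $f\in I$ have $b_{j(f)}\notin\cl(S_i)$.

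Sum this bound over rows. Each $f\in D^\circ$ with $b_{j(f)}\notin V_{j(f)}$ is counted more than $\rho n/(rL^2)$ times. The number of such edges is therefore at most
\[
3n\cdot\frac{3rL}{\sigma}\cdot\frac{rL^2}{\rho n}=\frac{9d}{L}.
\]

It remains to show that each $(i,j)\in D'\setminus C^*$ is such an edge. Suppose instead that $b_j\in V_j$. Row $i$ is unmarked, so \eqref{eq:res} gives $|\ip{a_i}{b}|\le2\varepsilon$ for $b\in S_i$. Hence $|\ip{a_i}{b}|\le4r\varepsilon$ for $b\in\cl(S_i)$. Since $(i,j)\notin C^*$, this applies to every $b\in V_j^0$. Since $V_j^0$ is a spanner, $|\ip{a_i}{b_j}|\le8r^2\varepsilon$. By \eqref{eq:res}, $|y_{ij}-\hat y_{ij}|\le9r^2\varepsilon$, which contradicts $(i,j)\in D'$. This proves the claim.

\smallskip\noindent\emph{(e) Select a container.}
Draw a $\pi$-sample of $D'$. Choose a candidate container $C'$ that omits the fewest sampled edges, and add it to $C$. Apply \eqref{eq:ch} with $\lambda=7\pi d/L$ to the number of omitted edges of every candidate. The total failure probability is at most $2e^{-\pi d/L}\le2e^{-L}$. We obtain
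\[
\tfrac12\pi|D'\setminus C'|-\lambda\le2\pi|D'\setminus C^*|+\lambda.
\]
Thus $|D'\setminus C'|\le64d/L\le d/2$, which completes the induction.

\medskip\noindent\textbf{Step 4: Verify the conclusions.}
We have $|C|\le21g/L+L\cdot12g/L^2\le g/4$, which is (ii). At the end, at most $\delta n/2$ rows are marked and $|D|\le\delta n/2$. This gives (iii).

For (i), note that $\pi\rho m\ge\pi\rho n\ge r^3L^{10}$. A $\pi$-sample of $G$ satisfies (i) by \eqref{eq:ch}. Any other batch applies the tests of some round to the edges still kept from a sample $Q$. Use the notation of that round. The tests of earlier rounds have already been applied, so only rows of edges in $Q\cap D^\circ$ are tested. These rows, and the columns of the probes, satisfy \eqref{eq:crowd}.

A row of $D^\circ$ has at most $\sigma w(i)\le3r^2L^6$ links in expectation, and hence at most $7r^2L^6$ links. This proves the bound for rows.

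For columns, condition on everything up to the choice of $P$. The links and $Q$ are then still independent of each other and of this information. Fix a probe $f$. The events ``row $i$ is linked to $f$ and has an edge in $Q\cap D^\circ$'' are independent across $i$. Their probabilities sum to at most
\[
\theta\pi\,w(j(f))\le rL^2\sigma\cdot3L^2\rho d=3r^3L^8.
\]
So each probe causes at most $7r^3L^8$ readings in the batch. By \eqref{eq:clean}, a column carries at most $3$ probes in expectation, and hence at most $2L$ probes. It is thus read at most $14r^3L^9\le\pi\rho n$ times.
\end{proof}

For the next two lemmas, fix an estimate $\hat\Theta$ and a tolerance $\gamma$. Linear programming duality provides row prices $\alpha_i$ and column prices $\beta_j$ whose reduced costs $c_{ij}=\alpha_i+\beta_j-\hat\Theta_{ij}$ are nonnegative and satisfy
\begin{equation}\label{eq:dual}
\hat\Delta(x)=\ip cx+\psi(x)\qquad(x\in\cX).
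\end{equation}
Here $\psi\ge0$ on $\cX$, and $\psi(x)$ depends only on the column sums of $x$. Call an edge set \emph{homogeneous} if all its costs are at most $\gamma$, or if its largest cost is at most twice its smallest.

\begin{lem}[Measuring a batch at low cost]\label{lem:read}
Let $p\in\cP$ and $\tau>0$. Let $H\subseteq\cJ$ be a homogeneous graph with $p_e\ge\tau$ on its edges, whose components are $(1/L)$-expanders. Let $F\subseteq H$ satisfy $\deg_F\le\omega\deg_H$ at every vertex, where $\omega>0$. For a positive integer $k$, put $t=\lceil k\omega L/\tau\rceil$. Then there are actions $a^1,\dots,a^t\in\cA$ that use each edge of $F$ at least $k$ times and satisfy
\[
\sum_{s\le t'}\hat\Delta(a^s)\le3\gamma nt'\qquad\text{for all }t'\le t.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Let $z=(k/t)\mathbf 1_F$. Let $b_w$ be the total mass of $z$ at vertex $w$, with a positive sign for rows and a negative sign for columns. Then $|b_w|\le\tau\deg_H(w)/L$, and $b$ sums to zero on each component $K$ of $H$. For $S\subseteq K$,
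\[
\Big|\sum_{w\in S}b_w\Big|\le\frac\tau L\min\{\vol S,\vol(K\setminus S)\}\le\tau|\partial S|.
\]
Orient edges from rows to columns. The flow theorem gives $f\in[-\tau,\tau]^H$ with the same row and column sums as $z$.

Put $x=p-f+z$. Then $x\ge z$, and $x$ has the same row and column sums as $p$. So $x\in\cX$ and $\psi(x)=\psi(p)$.

The vector $x'=\tau\mathbf 1_H-f+z$ is nonnegative, is supported on $H$, and has total mass $\tau|H|\le n$. By homogeneity, $\ip c{x'}\le\gamma n+2\ip c{\tau\mathbf 1_H}$. Since $x=p-\tau\mathbf 1_H+x'$, we get $\ip cx\le2\ip cp+\gamma n$. Now \eqref{eq:dual} gives $\hat\Delta(x)\le3\gamma n$.

The polytope $\{X\in t\cX:X\ge k\mathbf 1_F\}$ contains $tx$. By integrality it contains an integer point $X$ with $\ip X{\hat\Theta}\ge t\ip x{\hat\Theta}$, and $X$ is a sum of $t$ actions. Their average estimated loss is at most $3\gamma n$. List them in increasing order of estimated loss.
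\end{proof}

\begin{lem}[One phase]\label{lem:phase}
Let $\gamma\in[1/T,1]$ be a power of two. There is an experiment whose actions have average estimated loss at most $3\gamma n$ over every initial segment. With probability at least $1-(nT)^{-2}$, it lasts $O(r^7L^{25}m/(n\gamma^2))$ periods and returns $\hat\Theta'$ with
\begin{equation}\label{eq:phase}
\sum_e x_e|\hat\Theta'_e-\Theta_e|\le\gamma n/32\qquad\text{for all }x\in\cP.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
For each $h\in\{1/2,1/4,\dots,\gamma/64\}$, put
\[
\delta=\frac{\gamma}{L^4h},\qquad \varepsilon=\frac{h}{10r^2},\qquad k=\lceil2L/\varepsilon^2\rceil.
\]
We first construct an estimate $\Theta^h$ such that
\begin{equation}\label{eq:scale}
x(\{e:|\Theta^h_e-\Theta_e|>h\})\le3L^2\delta n\qquad\text{for all }x\in\cP.
\end{equation}
To \emph{drop} an edge means to set $\Theta^h_e=0$ and consider it no further at this scale.

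Drop all edges with $c_e>\gamma/\delta$. By \eqref{eq:dual}, every $x\in\cP$ has mass at most $\delta n$ on them. Partition the other edges into at most $L$ homogeneous classes by dyadic ranges of cost. For each class, start with $G$ equal to the class and $g=nm$. Repeat Steps 1--3 while $g\ge1$. They preserve $|G|\le g$ and halve $g$, so $G$ is empty after at most $L$ iterations.

\medskip\noindent\textbf{Step 1: Choose a base allocation.}
Put $\tau=\delta n/g$. Let $p$ maximize $\Phi(p)=\sum_{e\in G}\min\{p_e,\tau\}$ over $\cP$, and let $G_1=\{e\in G:p_e\ge\tau\}$. For $x\in\cP$ and small $\lambda>0$,
\[
\Phi(p)\ge\Phi((1-\lambda)p+\lambda x)\ge(1-\lambda)\Phi(p)+\lambda\,x(G\setminus G_1).
\]
Therefore $x(G\setminus G_1)\le\Phi(p)\le\delta n$. Drop $G\setminus G_1$.

\medskip\noindent\textbf{Step 2: Regularize the graph.}
Delete at most $g/8$ edges from $G_1$ to obtain a graph $H$ whose components are $(1/L)$-expanders. Put $\rho=g/(nm)$. Let $K_w=\rho m$ for a row $w$, and $K_w=\rho n$ for a column $w$. Let $G_2$ consist of the edges of $H$ both of whose ends satisfy $\deg_H(w)\ge K_w/16$. Then $|H\setminus G_2|\le g/8$, so $|G_1\setminus G_2|\le g/4$.

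\medskip\noindent\textbf{Step 3: Estimate outside a container.}
To read a batch $F\subseteq G_2$, play the actions of Lemma~\ref{lem:read} with the smallest valid $\omega$. For $e\in F$, let $y_e$ be the average of its first $k$ outcomes in these periods. If $e$ has already been read in this iteration, keep its old value. Ignore all other outcomes. Since outcomes are independent, we may regard the whole table $y$ as drawn at the start of the iteration, independently of the randomization that follows. By Hoeffding's inequality, $|y_e-\Theta_e|\le\varepsilon/2$ for all $e$, except with probability $2nme^{-L}$.

A spanner of the columns of $\Theta$ gives a factorization with $u_i,v_j\in[-1,1]^r$. Round all coordinates toward zero to multiples of $\varepsilon/(4r)$. This changes each inner product by at most $\varepsilon/2$. So $y$ is as required in Lemma~\ref{lem:core}, for a grid $\Lambda$ with $\log|\Lambda|\le r\log(1+8r/\varepsilon)\le rL$.

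Let $\pi=r^3L^{10}/(\delta\rho n)$. If $\pi\ge1$, read all of $G_2$ in one batch, and put $\hat y=y$ and $C=\emptyset$.

If $\pi<1$, then every $K_w$ exceeds one. Split each non-isolated vertex $w$ of $G_2$ into copies of degree at most $K_w$, all with the same latent vector. This takes at most
\[
1+2\deg_H(w)/K_w\le18\deg_H(w)/K_w
\]
copies. Summing the left side shows that there are at most $3n$ rows and $3m$ columns. Run Lemma~\ref{lem:core} on the split graph to obtain $\hat y$ and $C$.

In both cases every batch satisfies $\deg_F\le54\pi\deg_H$. Set $\Theta^h=\hat y$ on $G_2\setminus C$. Outside $\delta n$ rows, the error on these edges is at most $9r^2\varepsilon+\varepsilon/2\le h$. Every $x\in\cX$ has mass at most $\delta n$ in those rows, since each row has mass one. Continue with $G=(G_1\setminus G_2)\cup C$, which has at most $g/2$ edges, and with $g/2$ in place of $g$.

Each iteration adds at most $2\delta n$ to the left side of \eqref{eq:scale}. There are at most $L^2$ iterations over all classes, so \eqref{eq:scale} follows.

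\medskip\noindent\textbf{Step 4: Combine the scales.}
For each edge $e$, put $\vartheta^1=1/2$. For $h=1/2,1/4,\dots,\gamma/64$, let $\vartheta^h$ be the projection of $\Theta^h_e$ onto $[\vartheta^{2h}-2h,\vartheta^{2h}+2h]$. Let $\hat\Theta'_e$ be the last value.

Say that scale $h$ fails at $e$ if $|\Theta^h_e-\Theta_e|>h$. Until a scale fails, the interval contains $\Theta_e$, and so $|\vartheta^h-\Theta_e|\le h$. If $h$ is the first scale that fails, the final error is at most $2h+(2h+h+\cdots)\le6h$. There are at most $L$ scales, and $h\delta=\gamma/L^4$ at each. Hence, for $x\in\cP$,
\[
\sum_e x_e|\hat\Theta'_e-\Theta_e|\le\frac{\gamma n}{64}+\sum_h6h\cdot3L^2\delta n\le\frac{\gamma n}{64}+\frac{18\gamma n}{L}\le\frac{\gamma n}{32}.
\]

\medskip\noindent\textbf{Step 5: Count periods and failures.}
We have $\pi/\tau=r^3L^{10}m/(\delta^2n)$. A batch therefore lasts at most
\[
\lceil54k\pi L/\tau\rceil=O\Big(\frac{r^7L^{12}m}{n\,\delta^2h^2}\Big)=O\Big(\frac{r^7L^{20}m}{n\gamma^2}\Big)
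\]
periods. There are at most $L^3$ iterations in all, each with $O(L^2)$ batches. The total failure probability is at most $L^3(e^{-L/2}+2nme^{-L})\le(nT)^{-2}$. The bound on estimated loss holds batch by batch, by Lemma~\ref{lem:read}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Start with $\hat\Theta=0$ and $\gamma=1$. While $\gamma\ge1/T$, run Lemma~\ref{lem:phase}, replace $\hat\Theta$ by $\hat\Theta'$, and halve $\gamma$. Afterwards play an action with $\hat\Delta=0$. Stop after $T$ periods.

There are at most $T$ phases, so the event that one of them fails contributes at most $nT\cdot T(nT)^{-2}\le1$ to regret. Suppose that none fails. We claim that each successive pair $(\hat\Theta,\gamma)$ satisfies
\begin{equation}\label{eq:inv}
|\hat\Delta(x)-\Delta(x)|\le\tfrac12(\Delta(x)+\gamma n)\qquad\text{for all }x\in\cX.
\end{equation}
This holds initially because $\Delta\le n$.

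Assume \eqref{eq:inv}, and choose $x_0$ with $\hat\Delta(x_0)=0$. For $x\in\cX$, put $\lambda=\gamma n/(\gamma n+\hat\Delta(x))$. The point $(1-\lambda)x_0+\lambda x$ lies in $\cP$ and dominates $\lambda x$ entrywise. By \eqref{eq:phase} and then \eqref{eq:inv},
\[
|\ip x{\hat\Theta'-\Theta}|\le\frac{\gamma n+\hat\Delta(x)}{32}\le\frac{\gamma n+\Delta(x)}{16}.
\]
It follows that the maxima of $\ip\cdot{\hat\Theta'}$ and $\ip\cdot\Theta$ over $\cX$ differ by at most $\gamma n/16$. The new estimated loss of $x$ thus differs from $\Delta(x)$ by at most $\Delta(x)/16+\gamma n/8$. This implies \eqref{eq:inv} for $(\hat\Theta',\gamma/2)$.

By \eqref{eq:inv}, $\Delta\le2\hat\Delta+\gamma n$. So the true loss averages at most $7\gamma n$ over every initial segment of a phase. It is at most $n/T$ per period after the last phase. A phase lasts at most $B/\gamma^2$ periods, where $B=O(r^7L^{25}m/n)$. Summing geometric series on either side of $\gamma=\sqrt{B/T}$ gives
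\[
\Reg_T(\Theta)\le1+n+\sum_\gamma7\gamma n\min\{T,B/\gamma^2\}\le1+n+28n\sqrt{BT}=O\big(r^{7/2}L^{25/2}\sqrt{nmT}\big).
\]
Since $m$ was replaced by $\max\{m,n\}$, this is the stated bound.

\smallskip\noindent\emph{Lower bound.} Take Bernoulli outcomes with $\Theta_{ij}=\frac12+hu_iv_j$ and $h=1/(16\sqrt T)$. The $v_j$ are known signs, half of them positive, and the $u_i$ are independent fair signs. The optimal reward is $n/2+h(n-|\sum_iu_i|)$. Its mean is at least $n/2+hn/2$, since $\Exp|\sum_iu_i|\le\sqrt n\le n/2$.

Flipping $u_i$ changes the law of one observation per period. The resulting KL divergence between histories is at most $16h^2T=1/16$. By Pinsker's inequality, $\Exp[u_iv_j]\le1/4$ when $j$ is the location assigned to $i$ in any given period. The Bayesian regret is therefore at least $Thn/4=n\sqrt T/64$.
\end{proof}

The remaining proofs use their own notation. A matching in a graph is \emph{induced} if no other edge of the graph joins two of its vertices. Below, $c>0$ denotes constants that depend only on the integer $d$.

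\begin{lem}[Many large induced matchings]\label{lem:RS}
Let $d\ge3$ and $q\ge2$ be integers. There is a bipartite graph $G_0$ with $(2q-1)^d$ vertices on each side whose edges are partitioned into $k=q^d$ induced matchings $M_z$. These have a common size $s$, with $q^{d-2}/d\le s\le k$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:RS}]
The vectors in $Z=\{0,\dots,q-1\}^d$ have at most $dq^2$ distinct lengths. Let $W\subseteq Z$ be a largest set of vectors of equal length, and put $s=|W|$. For $z\in Z$, let
\[
M_z=\{(z+w,\,z-w):w\in W\}.
\]
An edge determines its midpoint $z$, so these matchings are disjoint. If $(z+w,z-w')$ belongs to any of them, with $w,w'\in W$, then $\|w+w'\|=2\|w\|$. This forces $w=w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TS}]
Fix $d>\max\{3,3/\eta\}$, and apply Lemma~\ref{lem:RS} with $q=\lfloor(n/2)^{1/d^2}/2\rfloor$. For large $n$,
\begin{equation}\label{eq:sizes}
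cn\le k^d\le n,\qquad s^d\ge cn^{1-2/d},\qquad s\le n^{1/d}.
\end{equation}

\medskip\noindent\textbf{Step 1: The prior.}
A \emph{word} is a sequence of at most $d$ edges of $G_0$, and a \emph{leaf} is a word of length $d$. There are at most $2n^2$ words. Regard a leaf as an edge between the $d$-tuple of its rows and the $d$-tuple of its columns. There are $(2q-1)^{d^2}\le n/2$ possible tuples on each side. Call them \emph{active}, and add inactive vertices to bring each side to $n$.

Select words at random, starting with the empty word. Each selected word of length less than $d$ draws an independent uniform $z$, and its $s$ extensions by edges of $M_z$ are selected. Let $\mathsf M$ be the set of the $s^d$ selected leaves.

Take two distinct leaves in $\mathsf M$. At the first position where they differ, they carry distinct edges of the same $M_z$. So they share no vertex, and no leaf joins the row of one to the column of the other. Thus $\mathsf M$ is an induced matching in the graph of all leaves. Extend it to a perfect matching $a(\mathsf M)$ in which each added edge has an inactive end. This is possible because at least half of each side is inactive.

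Let $u$ equal $h$ on the rows of $\mathsf M$, let $v$ equal $1$ on its columns, and let both vanish elsewhere. Here
\[
\kappa=\frac1{10sd},\qquad N=\lceil4Tk^{-d}+10\log n\rceil,\qquad h=\frac{\kappa}{\sqrt{1280N\log n}}.
\]
The matching $a(\mathsf M)$ is optimal for $\Theta_{ij}=\frac12+u_iv_j$. For now break ties in its favor; Step 4 removes the ties. Thompson sampling then plays $a(\mathsf M')$ for a posterior draw $\mathsf M'$. Because $\mathsf M$ is induced, an edge of $a(\mathsf M')$ has mean $\frac12+h$ if it lies in $\mathsf M$, and mean $\frac12$ otherwise. The loss in that period is
\begin{equation}\label{eq:loss}
h\,(s^d-|\mathsf M\cap\mathsf M'|).
\end{equation}

\medskip\noindent\textbf{Step 2: The posterior.}
Let $\Prob_0$ be the law of the history when the same decision rule is used but all outcomes are fair coins. For a leaf $e$, let $\ell_e$ be the product of $1+2h(2Y-1)$ over the outcomes $Y$ observed on $e$. For a shorter word $w$, put
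\[
\ell_w=\frac1k\sum_z\prod_{f\in M_z}\ell_{wf}.
\]
The probabilities of the chosen actions cancel from likelihood ratios. So $\ell_\emptyset$ is the density, relative to $\Prob_0$, of the history under the prior.

For a leaf $e$ extending $w$, let $p(e\mid w)$ be the posterior probability that $e$ is selected given that $w$ is. It is a product of one factor for each step on the path from $w$ to $e$. If the step from $w'$ uses an edge of $M_z$, its factor is
\[
\frac{1}{k\,\ell_{w'}}\prod_{f\in M_z}\ell_{w'f}.
\]
Suppose that $\ell$ lies in $[1-\kappa,1+\kappa]$ at every word. Then, with $j=d-|w|$,
\begin{equation}\label{eq:post}
p(e\mid w)\le k^{-j}(1+\kappa)^{sd}(1-\kappa)^{-d}\le2k^{-j}.
\end{equation}
When $\ell_w$ is expanded in the leaf variables, each variable appears at most once in each term. The terms containing $\ell_e$ sum to $\ell_w\,p(e\mid w)$. Hence one further outcome $Y$ on $e$ changes $\ell_w$ by
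\begin{equation}\label{eq:incr}
2h(2Y-1)\,\ell_w\,p(e\mid w).
\end{equation}

\medskip\noindent\textbf{Step 3: The posterior stays diffuse.}
Reveal the outcomes one at a time. Stop as soon as some $\ell_w$ leaves $[1-\kappa,1+\kappa]$ or some leaf has been observed $N$ times. We bound the probability of stopping under $\Prob_0$.

In a period that begins before stopping, a given leaf is played with probability at most $2k^{-d}$, by \eqref{eq:post}. By \eqref{eq:ch}, it reaches $N$ observations by the stopping time with probability at most $n^{-10}$.

A word $w$ with $j=d-|w|$ has $(sk)^j$ leaves below it. By \eqref{eq:post} and \eqref{eq:incr}, the squared increments of $\ell_w$ up to stopping sum to at most
\[
(8hk^{-j})^2\,N(sk)^j\le64h^2N.
\]
By Azuma's inequality, $\ell_w$ leaves its interval by the stopping time with probability at most $2\exp(-\kappa^2/(128h^2N))=2n^{-10}$.

A union bound shows that, with $\Prob_0$-probability at least $0.9$, there is no stop in $T$ periods. On this event $\ell_\emptyset\ge0.9$, so the event has probability at least $1/2$ under the prior.

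In a period that begins before stopping, the conditional mean of $|\mathsf M\cap\mathsf M'|$ is
\[
\sum_e p(e\mid\emptyset)^2\le2k^{-d}s^d\le s^d/2.
\]
By \eqref{eq:loss} and \eqref{eq:sizes}, the Bayesian regret is at least
\[
\frac{Ths^d}{4}\ge\frac{c\,n^{1-3/d}}{\log n}\min\{T,\sqrt{nT}\}.
\]
For large $n$ this is at least twice the stated bound.

\medskip\noindent\textbf{Step 4: Remove ties.}
Number the edges of $a(\mathsf M)$ from $1$ to $n$. If $(i,j)$ has number $\nu$, add $\zeta\nu$ to both $u_i$ and $v_j$. For small $\zeta>0$, the entries of each vector are distinct, and $a(\mathsf M)$ pairs them in sorted order. By the rearrangement inequality it is the unique optimum. There are finitely many parameters and histories, and all outcome probabilities are positive. So the Bayesian regret is continuous as $\zeta\downarrow0$, and a small $\zeta$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
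Fix $d>\max\{3,2/\eta\}$, and apply Lemma~\ref{lem:RS} with $q=\lfloor(n/2)^{1/d}/2\rfloor$. Then $cn\le k\le n$ and $s\ge cn^{1-2/d}$. Call the vertices of $G_0$ active, and add inactive vertices to bring each side to $n$. Forbid pairs of active vertices that are not edges of $G_0$. Declare edges from different $M_z$ incompatible. Every subset of one $M_z$ extends to a feasible perfect matching by edges with an inactive end.

Put $N=\lceil100T/k\rceil$ and $h=s^{-1/4}N^{-1/2}/10$. For large $n$ and $T\ge n$, we have $N\le101T/k\le T/2$. Draw $z$ uniformly. Let $u_i=\pm h$ with independent fair signs on the rows of $M_z$, let $v_j=1$ on its columns, and let both vanish elsewhere. Outcomes are Bernoulli. Since $M_z$ is induced, every option outside $M_z$ has mean $\frac12$.

Let $N_z$ count the periods in which an edge of $M_z$ is used. The incompatibilities imply $\sum_zN_z\le T$. If all outcomes were fair coins, the history would be independent of $z$, and Markov's inequality would give $\Prob(N_z>N)\le0.01$.

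Given $z$, the event $\{N_z\le N\}$ is determined by the policy's randomization, the outcomes outside $M_z$, and the first $N$ outcomes on each edge of $M_z$. Average the law of these last outcomes over the signs. Its $\chi^2$ divergence from fair coins satisfies
\[
1+\chi^2=\Big[\frac{(1+4h^2)^N+(1-4h^2)^N}{2}\Big]^s\le\cosh(4h^2N)^s\le e^{8sh^4N^2}=e^{0.0008}.
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.02$. So $N_z\le N$ has probability at least $0.97$ under the prior.

With probability at least $1/2$, at least half of the signs are positive. When both events occur, the policy loses at least $hs/2$ in each of at least $T/2$ periods. Its Bayesian regret is therefore at least
\[
hsT/10\ge c\,s^{3/4}\sqrt{kT}\ge c\,n^{5/4-3/(2d)}\sqrt T.
\]
For large $n$ this exceeds $n^{5/4-\eta}\sqrt T$, and so does the regret at some matrix in the support of the prior.
\end{proof}

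\end{document}
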